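# A Randomized $O(\log n/\log\log n)$-Approximation for Optical Line System Design, with a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a line-based optical network the links are partitioned into paths called *line systems*, and a demand pays one unit for each line system that it rides. Anshelevich and Zhang gave an $O(\log n)$-approximation for choosing the line systems and the routes together. They asked whether a much better ratio, perhaps a constant, is possible.

We give a randomized polynomial-time $O(\log n/\log\log n)$-approximation for arbitrary undirected networks and arbitrary demands. In fact, for every fixed $0<\epsilon<1$ our design costs $O(\log^\epsilon n)$ times the optimum, plus $O(\log n/\log\log n)$ per demand.

The ratio is optimal up to a constant factor, unless 3-SAT formulas of size $s$ can be decided in randomized time $2^{O(s^\delta)}$ for every $\delta>0$. This holds even for networks of maximum degree 3 with a single source, and even if quasi-polynomial time is allowed. The same upper bound and conditional lower bound apply to minimizing the largest cost of a demand, and to line systems that may repeat nodes.

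## 1 Introduction

Optical transmission is cheap for as long as a signal remains light. In a line-based DWDM (*dense wavelength division multiplexing*) network, fibers are strung together into paths called *line systems*. A signal can follow one line system for free, but moving to another takes an O-E-O (*optical-electrical-optical*) conversion. Anshelevich and Zhang [1] turned this into a basic question about graphs: how should the edges be partitioned into paths so that the demands change paths as rarely as possible?

For the general problem they gave an $O(\log n)$-approximation. Their algorithm cuts a spanning tree into heavy paths and serves every demand with $O(\log n)$ line systems, whatever the optimum may be. A binary tree needs that many. A better algorithm must therefore notice when the network has a good design and take advantage of it, although that design may be as hard to find as a Hamiltonian path. The true approximation ratio was left open in [1]. We show that for randomized algorithms it is $\Theta(\log n/\log\log n)$, where the lower bound assumes that NP has no randomized subexponential algorithms in the sense stated below.

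**Our Model.** We use the model of [1]. The network is a connected undirected graph $G=(V,E)$ with $n$ nodes. There are $K$ unit demands, each a pair of distinct nodes, and a pair may be repeated. An end of a demand is a *terminal*. We put $N=\max\{16,\min\{n,2K\}\}$, so there are at most $N$ terminals. Logarithms are binary.

A line system, or *line* for short, is a trail, that is, a walk with no repeated edge. It is *proper* if no node occupies two of its interior positions. A *design* is a partition of $E$ into proper lines. A demand is routed on a simple path made of *transparent sections*, each a contiguous part of one line, and its cost is the number of sections. We minimize the total cost of the demands and write OPT for the optimum. Note that $\mathrm{OPT}\ge K$. As in [1], there are no limits on fiber capacity or line length.

Our lower bounds use the following assumption. Our algorithms need none.

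**Hypothesis H.** *For some $\delta>0$, no bounded-error randomized algorithm decides 3-SAT formulas of size $s$ in time $2^{O(s^\delta)}$.*

**Our Results.** Neither routes nor line systems are given in advance. The central arguments appear in the main text, and the remaining proofs are in the Appendix.

- In Section 2 we show how to lay lines inside one region of the network. A heavy path splits a region by a factor of 2 for one conversion. We split it by a factor of $k$ for $O(1)$ conversions, apart from exceptional steps that can be charged to the optimal design. The main point is that an unknown optimal design can be imitated with two operations. Where many of its lines enter, a maximum flow does as well as they do. Where few enter, it is enough to follow one of them at a time.

- In Section 3.1 we take $k$ to be a small power of $\log N$ and join the regions together. For every fixed $0<\epsilon<1$ we find, in randomized polynomial time, a design of cost
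$$O(\log^\epsilon N)\cdot \mathrm{OPT}+O\!\left(\frac{K\log N}{\epsilon\log\log N}\right).$$
This improves both the $O(\log n)$ and the $O(\log K)$ ratio of [1] to $O(\log N/\log\log N)$.

- In Section 3.2 we show that, under Hypothesis H, this ratio is optimal up to a constant factor.

- In Section 4 we extend both bounds to the maximum cost of a demand and to improper line systems.

**Related Work.** Besides the logarithmic approximation, [1] proves that no constant ratio below 2 is possible unless P = NP. It also gives constant ratios for rings and for given routes, two cases that we do not consider. The closest later work that we know of is by McGregor and Shepherd [7], who proved conditional hardness of approximation within $\log^{1-\epsilon}n$. (We quote that result from memory and do not use it.) We know of no earlier $o(\log n)$-approximation. The algorithm is our main contribution. Our lower bound sharpens that of [7] by means of recursive substitution, a standard way to amplify the hardness of the longest path problem [2, 6]. The use of [2] as a source of hardness for line systems comes from [1].

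The algorithm of [1] is a heavy path decomposition in the sense of Sleator and Tarjan [9]. We replace the heavy path by the heavy subtree of a depth-first search tree, which is a standard separator. Applying exponential-time routines to subproblems with a logarithmic parameter is also a familiar idea, used for long paths in [3]. The routine that we call is due to Fomin, Golovach, Korhonen, Simonov and Stamoulis [5], who build on Björklund, Husfeldt and Taslaman [4]. It is our only use of randomness.

Hypothesis H follows from the randomized form of the Satisfiability Hypothesis. It is not affected by the recently reported refutations of the Exponential Time Hypothesis, which do not save a fixed power in the exponent. See [8] for a discussion.

## 2 Designing Line Systems in One Region

Given a partition of $E$ into trails, the *distance* $d(x,y)$ is the least number of lines in a sequence whose first line contains $x$, whose last line contains $y$, and in which consecutive lines share a node. We put $d(x,x)=0$. This is a metric in which adjacent nodes are at distance 1. The distance between two sets is the least distance between their members.

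A demand $(s,t)$ always costs at least $d(s,t)$. If all lines are simple paths, it can be routed at exactly this cost: follow a shortest sequence of lines and delete closed subwalks. All the lines that we build are simple paths, so it suffices to bound distances.

Cutting off the first and last edge of a proper line splits it into at most three simple paths. We do this to every line of an optimal design. We call the result $\mathcal L^*$ and its distance $d^*$. The cost of each demand at most triples, so
$$\sum_{(s,t)} d^*(s,t)\le 3\,\mathrm{OPT}. \tag{1}$$

Our algorithm maintains a nonempty set of *covered* nodes, which includes every node of every line laid so far. A *piece* is a connected component of the uncovered nodes that contains a terminal. For a piece $C$, let $\tau(C)$ be its number of terminals. Its *boundary* $\partial C$ is the set of nodes outside $C$ with a neighbor in $C$.

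When working in $C$ we use only edges with at least one end in $C$. No earlier line contains such an edge, and no such edge touches another piece. Hence different pieces can be handled independently. At the very end, every unused edge becomes a line by itself. From now on $d$ is the distance in this final design.

Throughout this section $k\ge2$ and $B\ge1$ are integers, and $\sigma=8k$. We fix a piece $D$, called the *region*, and split it in $B$ rounds of steps. Each node $x$ covered by these steps receives a *label* $\ell(x)$, which will bound $d(x,\partial D)$. The nodes of $\partial D$ have label 0.

### 2.1 One Step

We begin by choosing a separator for a piece $C\subseteq D$.

**Lemma 1.** *In polynomial time we can find a nonempty family of fewer than $k$ node-disjoint paths in $C$ with the following properties. Their nodes induce a connected subgraph, and every component left after removing them from $C$ has at most $\tau(C)/k$ terminals.*

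We call these paths the *branches* of $C$. An *access path* is a simple path whose first node is in $\partial C$ and whose other nodes are in $C$. An *access family* is a nonempty set of at most $k$ edge-disjoint access paths, each of which meets a branch.

Given an access family $\mathcal F$, a *step* on $C$ first lays the paths of $\mathcal F$ as lines. It then lays every maximal uncovered subpath of every branch as a line. A subpath consisting of one node is just marked as covered.

Let $W$ be the set of nodes of $C$ covered by the step. A node of $W$ is *near* if it lies on a path of $\mathcal F$ or on a branch met by $\mathcal F$. Let $\lambda$ be the largest label of a first node of a path of $\mathcal F$. The near nodes get label $\lambda+3$, and the other nodes of $W$ get label $\lambda+\sigma$.

The pieces inside $C\setminus W$ are the *children* of $C$. Each child $C'$ satisfies $\tau(C')\le\tau(C)/k$ and $\partial C'\subseteq\partial C\cup W$.

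**Lemma 2.** *Any two nodes of $W$ are at distance less than $\sigma$. Every labelled node $x$ satisfies $d(x,\partial D)\le\ell(x)$.*

### 2.2 Two Kinds of Access Families

The first kind comes from a maximum flow between the branches and the boundary. We refer to it as Max Access.

**Lemma 3.** *In polynomial time we can find an access family $\mathcal F$ and a set $U\subseteq C$ such that*

1. *fewer than $k$ edges of $G$ leave $U$, and each of them lies on a path of $\mathcal F$;*
2. *every branch not met by $\mathcal F$ is contained in $U$.*

After a step with this family, both ends of every edge leaving $U$ are covered. Therefore, for each child $C'$, the set $C'\cup\partial C'$ is either contained in $U$ or disjoint from $U$.

The second kind imitates a single simple path that we do not know. We refer to it as Follow Line.

**Lemma 4.** *Let $R\subseteq\partial C$ be nonempty and let $A$ be a set of branches. There is a randomized algorithm with running time $4^kn^{O(1)}$ that either fails or returns an access family that starts in $R$ and meets every branch of $A$. Suppose that some simple path of $G$ has a node outside $C$, meets every branch of $A$, and meets $\partial C$ only in $R$. Then the algorithm fails with probability at most $2^{-n}$.*

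We will make polynomially many calls to Follow Line. With high probability, then, every call for which such a path exists succeeds. We assume this from now on.

### 2.3 Searching for a Good Plan

We give a piece $C$ the following *options* for its step. One is Max Access. In addition, for each label value $\lambda$ that occurs on $\partial C$ and each set $A$ of branches, we call Follow Line with $A$ and
$$R=\{y\in\partial C:\ell(y)\le\lambda\}.$$
Each successful call gives one option.

A *plan* chooses an option for $D$, then an option for each resulting child, and so on for $B$ rounds. The region $D$ has depth 0, and the pieces at depth $B$ are called *leftover*. Under a plan every terminal $v\in D$ gets a *charge* $c(v)$. If $v$ is covered, then $c(v)=\ell(v)$. If $v$ lies in a leftover piece $X$, then $c(v)$ is the largest label on $\partial X$. A round raises the largest label by at most $\sigma$, so every plan satisfies
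$$c(v)\le\sigma B. \tag{2}$$

Given nonnegative weights $w(v)$, the algorithm Best Plan tries all options recursively and keeps a plan that minimizes $\sum_v w(v)c(v)$.

**Lemma 5.** *Best Plan runs in time $(B2^k)^B\,4^k$ times a polynomial in the input size.*

The next lemma is the heart of the paper. It replaces the term $\sigma B$ in (2) by $3B$ plus a term that depends on the optimal design but not on $B$.

**Lemma 6.** *There is a plan under which every terminal $v\in D$ has*
$$c(v)\le 3B+\sigma k\cdot d^*(v,V\setminus D).$$

*Proof.* For a piece $C\subseteq D$ let $a(C)=d^*(C,V\setminus D)\ge1$. We call a line of $\mathcal L^*$ *leading* for $C$ if it meets $C$ and contains a node $y$ with $d^*(y,V\setminus D)<a(C)$. Such a node lies outside $C$. The first line of a shortest sequence from $C$ to $V\setminus D$ is leading, so the number $\nu(C)$ of leading lines is at least 1. Define
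$$\rho(C)=k\,a(C)-\min\{\nu(C),k\}.$$
Then $k(a(C)-1)\le\rho(C)\le k\,a(C)-1$.

Let $C'$ be a child of $C$. If $a(C')>a(C)$, then $\rho(C')>\rho(C)$. Otherwise $a(C')=a(C)$, and every leading line of $C'$ is leading for $C$. Thus $\rho(C')\ge\rho(C)$ always. Equality implies that $a(C')=a(C)$ and $\min\{\nu(C'),k\}=\min\{\nu(C),k\}$.

We say that $C$ is *crowded* if $\nu(C)\ge k$, and in that case we put $Z(C)=V$. Otherwise the *guide* of $C$ is its first leading line in a fixed ordering of $\mathcal L^*$, and $Z(C)$ is the node set of the guide. For a piece $C$ at depth $i$ let
$$\theta(C)=3i+\sigma\rho(C).$$
We choose options so that every piece satisfies two invariants.

- **(I1)** Every label on $\partial C$ is at most $\theta(C)+\sigma$.
- **(I2)** Every label on $\partial C\cap Z(C)$ is at most $\theta(C)$.

Both hold for $D$, whose boundary has label 0.

Suppose that they hold for a piece $C$ at depth less than $B$. If $C$ is crowded we choose Max Access. Otherwise let $P$ be the guide. It has nodes both inside and outside $C$, so it meets $\partial C$. We choose Follow Line, with $\lambda$ the largest label on $P\cap\partial C$ and $A$ the set of branches met by $P$. The path $P$ satisfies the condition of Lemma 4, so this option is available.

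In both cases (I2) shows that all access paths start at labels at most $\theta(C)$. The near nodes therefore get labels at most $\theta(C)+3$, and the other new nodes get labels at most $\theta(C)+\sigma$.

Consider a child $C'$. All labels on $\partial C'$ are at most $\theta(C)+\sigma$, and $\theta(C')\ge\theta(C)+3$. This gives (I1) for $C'$. If $\rho(C')>\rho(C)$, then $\theta(C')\ge\theta(C)+\sigma$, which gives (I2) as well.

Now suppose that $\rho(C')=\rho(C)$. If $C$ is crowded then so is $C'$, and if not then they have the same leading lines. Either way $Z(C')=Z(C)$. The nodes of $\partial C\cap Z(C)$ have small enough labels by (I2) for $C$. It thus suffices to show that every node of $W\cap\partial C'\cap Z(C)$ is near.

If $C$ is crowded, then $C'$ is met by at least $k$ leading lines of $C$. These lines are edge-disjoint, and each has a node outside $C$. Fewer than $k$ edges leave the set $U$ of Lemma 3, so $C'$ cannot be contained in $U$. Hence $\partial C'$ is disjoint from $U$. But every node of $W$ that is not near lies on a branch that was not met, and hence in $U$.

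If $C$ is not crowded, then a node of $W$ on the guide lies on an access path or on a branch of $A$. Every branch of $A$ is met, so the node is near. This proves the invariants.

Finally, let $v$ be a terminal of $D$. Let $C$ be the piece whose step covers $v$, or the leftover piece that contains $v$. Then
$$c(v)\le\theta(C)+\sigma\le3B+\sigma(\rho(C)+1)\le3B+\sigma k\,a(C),$$
and $a(C)\le d^*(v,V\setminus D)$ because $v\in C$. □

## 3 The General Case

### 3.1 A Sublogarithmic Approximation

Two difficulties remain. A single search deep enough to cover all terminals would take too long, so we commit to a plan after every $B$ rounds and start afresh. Also, a plan only brings terminals to the boundary of a region, and the two ends of a demand may arrive at different boundary nodes. We add a few lines to keep those nodes close to each other.

Fix $0<\epsilon<1$ and let
$$k=\left\lceil(\log N)^{\epsilon/3}\right\rceil,\qquad M=\left\lfloor\frac{\log N}{\log k}\right\rfloor+1,\qquad B=\left\lceil \frac Mk\right\rceil .$$
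We start by covering an arbitrary node $r$. The resulting pieces are the regions of *generation* 1.

For a region $D$ and a terminal $v\in D$, let $w_D(v)$ be the number of demands with one end at $v$ and the other end outside $D$. We run Best Plan on $D$ with these weights and with fresh labels, and we lay the lines of the chosen plan. Let $c_D(v)$ denote its charges.

Next we build a *hub* in each leftover piece $X$. Let $W_0,\dots,W_{B-1}$ be the sets covered by the steps on the $B$ ancestors of $X$. Then
$$\partial X\subseteq\partial D\cup W_0\cup\dots\cup W_{B-1}.$$
From each of these $B+1$ disjoint sets that meets $\partial X$, we choose one *representative* in $\partial X$. The first hub line is a single edge from the first representative into $X$. For each further representative we lay a simple path that starts there, continues inside $X$, and stops at the first node of $X$ already on the hub. Such a path exists because $X$ is connected.

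The hub consists of at most $B+1$ edge-disjoint lines with a connected union. Any two of its nodes are therefore within distance $B+1$. The pieces that remain inside $X$ are regions of the next generation, and we treat them in the same way. When no piece is left, we make each unused edge a line and route every demand optimally. We refer to this algorithm as Plan Hub.

**Lemma 7.** *There are at most $k$ generations. For every region $D$,*

1. *any two nodes of $\partial D$ are within distance $k(B+1+2\sigma)$;*
2. *every terminal $v\in D$ satisfies $d(v,\partial D)\le\sum_{D'}(c_{D'}(v)+B+1)$, where the sum is over the regions $D'$ with $v\in D'\subseteq D$.*

Combining Lemmas 6 and 7, we obtain our main result.

**Theorem 1.** *For every fixed $0<\epsilon<1$, Plan Hub runs in randomized polynomial time and always returns a design made of simple paths. With high probability its cost is*
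$$O(\log^\epsilon N)\cdot\mathrm{OPT}+O\!\left(\frac{K\log N}{\epsilon\log\log N}\right).$$
*In particular, with $\epsilon=1/2$ it is an $O(\log N/\log\log N)$-approximation.*

*Proof.* Consider a demand $(s,t)$. We say that a region *separates* it if the region contains exactly one of $s$ and $t$. The regions containing a given node are nested, with at most one in each generation. Hence at most $2k$ regions separate the demand. Let $f(s,t)$ be the sum, over these regions $D$, of the charge $c_D$ of the end inside $D$.

Suppose that some region contains both $s$ and $t$, and let $D$ be the smallest one. We travel from $s$ to $\partial D$, then between two nodes of $\partial D$, and then to $t$. Every smaller region that contains $s$ or $t$ separates the demand. We apply Lemma 7 and bound the two charges in $D$ itself by (2). This gives
$$d(s,t)\le f(s,t)+2\sigma B+2k(B+1)+k(B+1+2\sigma).$$
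If no region contains both ends, we travel through $r$. Every region of generation 1 has boundary $\{r\}$, so the same bound holds. Since $\sigma=8k$ and $kB\le M+k$, in both cases
$$d(s,t)\le f(s,t)+O(M+k^2). \tag{3}$$

In each region, Best Plan does at least as well as the plan of Lemma 6. Moreover, if $s\in D$ and $t\notin D$, then $d^*(s,V\setminus D)\le d^*(s,t)$. Therefore
$$
\begin{aligned}
\sum_{(s,t)}f(s,t)&=\sum_D\sum_{v}w_D(v)\,c_D(v)\\
&\le\sum_D\sum_{v}w_D(v)\bigl(3B+\sigma k\,d^*(v,V\setminus D)\bigr)\\
&\le\sum_{(s,t)}2k\bigl(3B+\sigma k\,d^*(s,t)\bigr).
\end{aligned}
$$
By (1) and (3), the total cost is at most
$$48k^3\,\mathrm{OPT}+O\bigl(K(M+k^2)\bigr).$$
The stated bound follows from $k^3\le8\log^\epsilon N$, $M=O(\log N/(\epsilon\log\log N))$ and $K\le\mathrm{OPT}$.

For the running time, note that $\log B=O(\log\log N)=O(k)$ for fixed $\epsilon$, and that $kB\le M+k=O(\log N)$. Hence $(B2^k)^B4^k=2^{O(kB)}=N^{O(1)}$. There are at most $kN$ regions, so Lemma 5 gives a polynomial bound. □

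### 3.2 A Matching Lower Bound

We use the following result, which is proved in [2] by a polynomial-time reduction.

**Theorem [Bazgan-Santha-Tuza].** *For every constant $0<\beta\le1$, it is NP-hard to find a simple path with at least $\beta m$ nodes in a given 3-regular Hamiltonian graph with $m$ nodes.*

Let $H$ be such a graph with $m\ge8$, and let $q=m-1$. We replace each node of $H$ by a triangle, with one corner for each incident edge, and mark one edge of each triangle. We then delete one of the marked edges and call its ends the *ports*. The resulting gadget $\Gamma$ has $q$ marked edges.

The gadget has a simple path between its ports that uses all $q$ marked edges. To see this, follow a Hamiltonian cycle of $H$. In each triangle it can use either the edge between its two corners or the other two edges, and one of these choices includes the marked edge. Deleting the edge between the ports leaves the required path.

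A *block* of height 0 is a single node, called a *sink*, which serves as both of its ports. A block of height $i$ is a copy of $\Gamma$ in which each marked edge $uv$ is replaced by a block of height $i-1$, with one port joined to $u$ and the other to $v$. We call these $q$ blocks its *sub-blocks*.

The network $G_h$ consists of a block of height $h$ and a node $r$ joined to one of its ports. There is one demand from $r$ to each sink. The maximum degree is 3, and at most two edges leave any block. We have $K=q^h$ and
$$K\le n=1+q^h+3m\,\frac{q^h-1}{q-1}\le5K.$$
By induction on the height, one simple path from $r$ visits all sinks. Hence $\mathrm{OPT}=K$.

**Lemma 8.** *Given a partition of the edges of $G_h$ into trails such that the distances from $r$ to the sinks sum to at most $hK/2$, we can find a simple path of $H$ with more than $q/4$ nodes in time polynomial in $n$.*

*Proof.* Let $X$ be a block of positive height. As before, call a line *leading* for $X$ if it meets $X$ and has a node $y$ with $d(r,y)<d(r,X)$. Call a maximal subtrail of a leading line inside $X$ a *segment*. A leading line has a node outside $X$, so each segment is preceded or followed on its line by an edge leaving $X$. Different segments have different such edges. Hence $X$ has at most two segments.

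Contracting each triangle of $X$ together with its sub-block gives back $H$, and turns a segment into a trail of $H$. Since $H$ is 3-regular, no node occupies two interior positions of this trail. We drop its first node if that node is repeated, and then do the same with its last node. The result is a simple path of $H$ with a node for each sub-block that the segment meets.

We compute these paths for all blocks. Suppose that none has more than $q/4$ nodes. A sub-block $Y$ of $X$ with $d(r,Y)=d(r,X)$ is met by a leading line of $X$, and hence by a segment. Therefore at least half of the sub-blocks of every block $X$ satisfy $d(r,Y)\ge d(r,X)+1$, while all satisfy $d(r,Y)\ge d(r,X)$.

Now descend from the top block through uniformly random sub-blocks. We reach a uniformly random sink, and its expected distance from $r$ is at least $1+h/2$. This contradicts the assumption. □

**Theorem 2.** *Assume Hypothesis H. There is a constant $c>0$ such that, for every constant $b\ge1$, no randomized algorithm with running time $2^{O(\log^b n)}$ achieves the ratio*
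$$\frac cb\cdot\frac{\log n}{\log\log n}$$
*for all large $n$. This holds even if the maximum degree is 3, all demands have a common source, $K\le n\le 5K$, and $\mathrm{OPT}=K$.*

*Proof.* The reduction of [2] has polynomial size. By Hypothesis H there is therefore a $\gamma>0$ such that no randomized algorithm finds a path with at least $m/5$ nodes in 3-regular Hamiltonian graphs in time $2^{O(m^\gamma)}$. Let $c=\gamma/8$, and suppose that an algorithm as in the theorem exists.

We run it on $G_h$ with $h=\lceil m^{\gamma/(2b)}\rceil$. Then $h\le\log n\le2h\log m$, and so $\log\log n\ge\frac{\gamma}{2b}\log m$. Hence
$$\frac cb\cdot\frac{\log n}{\log\log n}\le\frac cb\cdot\frac{4bh}{\gamma}=\frac h2 .$$
The algorithm returns a design of cost at most $hK/2$, and Lemma 8 yields a path of $H$ with more than $q/4\ge m/5$ nodes. The total time is $2^{O((h\log m)^b)}=2^{O(m^\gamma)}$, a contradiction. □

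These instances have $\mathrm{OPT}=K$. Thus, under Hypothesis H, the additive term in Theorem 1 also has the right order for every fixed $\epsilon$.

## 4 Variations and Open Problems

**Maximum Cost and Improper Line Systems.** Work on virtual path layout usually minimizes the largest number of hops rather than the total [10], and the same objective is natural here. Another variation, proposed in [1], allows improper lines. There any trail may be a line, and a demand $(s,t)$ costs $d(s,t)$. Neither change affects the answer.

**Theorem 3.** *Each of the following problems has a randomized polynomial-time $O(\log N/\log\log N)$-approximation and, under Hypothesis H, satisfies the lower bound of Theorem 2:*

1. *minimizing the largest cost of a demand, with proper lines;*
2. *minimizing the total cost or the largest cost, with improper lines allowed.*

For example, in any network that has a Hamiltonian path we can connect every pair of nodes with $O(\log n/\log\log n)$ transparent sections, without being given the path.

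**Open Problems.** A deterministic version of Lemma 4 with running time $2^{k^{O(1)}}n^{O(1)}$ would make our approximation deterministic, by taking $\epsilon$ small. We do not know whether the factor $\log^\epsilon N$ in front of OPT can be replaced by a constant. Our hard instances need not be planar, and a constant ratio may be possible for planar networks. Finally, Theorem 2 leaves room for a constant ratio in time $2^{n^\epsilon}$, with the constant depending on $\epsilon$.

## Appendix

**Proof of Lemma 1.** Take a depth-first search tree of $G[C]$. Let $T$ be the set of nodes whose subtrees contain more than $\tau(C)/k$ terminals. It contains the root and is closed under taking ancestors, so it forms a rooted tree. The subtrees at the leaves of $T$ are disjoint, so $T$ has fewer than $k$ leaves. We split $T$ into node-disjoint downward paths, one for each leaf.

Every edge of $G[C]$ joins an ancestor to a descendant. Hence each component of $G[C]-T$ is the subtree of a node outside $T$, and has at most $\tau(C)/k$ terminals. □

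**Proof of Lemma 2.** The set $W$ induces a connected subgraph, because the branches do and every access path meets a branch. We cover $W$ by clusters of two kinds.

If a branch is met by $\mathcal F$, then each subpath of it laid in the step is adjacent to a node of $C$ on an access path. We assign the subpath to that access path. The nodes of an access path in $C$, together with the subpaths assigned to it, form a cluster of the first kind. Every node of this cluster is within distance 2 of the access path, so the cluster has diameter at most 5. A branch not met by $\mathcal F$ is laid whole. It forms a cluster of the second kind, of diameter at most 1.

There are at most $k$ clusters of each kind. Any two nodes of $W$ are joined by a sequence of distinct clusters in which consecutive clusters intersect or are adjacent. Their distance is therefore at most $5k+k+(2k-1)=\sigma-1$.

A near node is within distance 3 of the first node of some access path. Every node of $W$ is within distance $\sigma-1$ of an access path, and hence within distance $\sigma$ of its first node. Each first node either lies in $\partial D$ or was labelled by an earlier step. The claim about labels follows by induction. □

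**Proof of Lemma 3.** We form a flow network. Every edge of $G$ with an end in $C$ is an undirected edge of capacity 1, and the nodes of $\partial C$ are the sinks. For each branch $Q$ we add a node $z_Q$, an arc of capacity 1 from a common source to $z_Q$, and arcs of infinite capacity from $z_Q$ to all nodes of $Q$.

The maximum flow value $f$ is less than $k$. It is at least 1, since $C$ is connected and $\partial C$ is nonempty. We decompose an integral maximum flow into $f$ edge-disjoint simple paths, discarding cycles and stopping each path at its first sink. Deleting the source and the nodes $z_Q$, and reversing the paths, gives an access family $\mathcal F$.

Take a minimum cut, and let $U$ be the set of nodes of $C$ on its source side. The cut consists of $f$ unit edges and arcs, and each of the $f$ paths crosses it. Hence each of these edges and arcs lies on one of the paths. They include all edges of $G$ leaving $U$, which proves the first property.

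If a branch $Q$ is not met by $\mathcal F$, then the arc into $z_Q$ is on none of the paths, so it is not in the cut. Thus $z_Q$ is on the source side, and the infinite capacities force $Q\subseteq U$. □

**Proof of Lemma 4.** We use Theorem 1 of [5], in the following form.

**Theorem [Fomin-Golovach-Korhonen-Simonov-Stamoulis].** *Given an undirected graph with $n$ colored nodes, node sets $S$ and $T$, and integers $p$ and $j$, a bounded-error randomized algorithm with running time $2^{j+p}n^{O(1)}$ finds $p$ node-disjoint paths from $S$ to $T$ that together contain at least $j$ colors, if such paths exist.*

The output can be checked, so $O(n)$ repetitions reduce the failure probability to $2^{-n}$.

If $A$ is empty, we return any one access path from $R$ to a branch. It exists because $C$ is connected.

Otherwise we try each $p$ from 1 to $|A|$. Call a node of $C$ an *entry* if it has a neighbor in $R$. We add to $G[C]$ a set $S$ of $p$ new nodes, each adjacent to all entries. The nodes of each branch in $A$ get a color specific to that branch. All other nodes, including those of $S$, share one extra color. We apply the theorem with $T=C$ and $j=|A|+1$. Since $j+p\le2k$, the running time is as claimed.

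Suppose that paths are found. They meet every branch of $A$, and each contains exactly one node of $S$, namely its first. We replace that node by a neighbor in $R$ of the second node, and discard the paths that meet no branch. The remaining paths are node-disjoint inside $C$, and each of their edges has an end in $C$. Hence they are edge-disjoint and form an access family.

Now suppose that a simple path $P$ as in the lemma exists. Its maximal subpaths inside $C$ are node-disjoint. Since $P$ has a node outside $C$, each of them is preceded or followed on $P$ by a node of $\partial C$, and this node is in $R$. So each of them has an entry as one of its ends. Some $p\le|A|$ of these subpaths together meet all branches of $A$. Attaching them to distinct nodes of $S$ gives the paths that the theorem asks for. □

**Proof of Lemma 5.** The boundary of a piece consists of nodes of $\partial D$ and nodes covered by the steps on its ancestors. Its labels and its options therefore depend only on the choices made at its ancestors.

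Define the value of a leftover piece as its total weight times the largest label on its boundary. The value of any other piece is the minimum, over its options, of the weighted labels of the newly covered terminals plus the values of the children. The value of $D$ is then the least weighted charge of a plan.

Each step creates at most two label values, so a piece at depth less than $B$ has at most $2B-1$ label values on its boundary. It therefore has at most $1+(2B-1)2^{k-1}\le B2^k$ options. The children under any one option are disjoint. By induction, each terminal belongs to at most $(B2^k)^i$ of the pieces examined at depth $i$. Every piece contains a terminal, so at most $2N(B2^k)^B$ pieces are examined in all. Likewise, at most this many options are tried, and each takes time $4^kn^{O(1)}$ to construct. □

**Proof of Lemma 7.** Each step divides the number of terminals by at least $k$. A region of generation $g$ therefore has at most $N/k^{(g-1)B}$ terminals. Since $kB\ge M>\log N/\log k$, there is no region of generation $k+1$.

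For the first claim, a region of generation 1 has boundary $\{r\}$, of diameter 0. Suppose that $\partial D$ has diameter $\Delta$, and let $D'$ be a region of the next generation inside a leftover piece $X$ of $D$. Each node of $\partial D'$ is of one of three kinds.

- It lies in $X$, and then it is on the hub of $X$.
- It lies in $\partial X\cap W_i$ for some $i$. By Lemma 2 it is within distance $\sigma$ of a representative, which is on the hub.
- It lies in $\partial X\cap\partial D$, and then it is within distance $\Delta$ of a representative.

Two nodes of the third kind are within distance $\Delta$ of each other. Any other pair is joined through the hub within distance $\Delta+B+1+2\sigma$. The diameter thus grows by at most $B+1+2\sigma$ in each generation.

We prove the second claim by induction, starting from the last generation. If $v$ is covered by the plan for $D$, then $d(v,\partial D)\le c_D(v)$ by Lemma 2. Otherwise $v$ lies in a leftover piece $X$. By Lemma 2, every node of $\partial X$ is within distance $c_D(v)$ of $\partial D$. Hence every node that is in $\partial X$ or on the hub of $X$ is within distance $c_D(v)+B+1$ of $\partial D$.

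If $v$ is on the hub, we are done. If not, then $v$ lies in a region $D'$ of the next generation, and every node of $\partial D'$ is in $\partial X$ or on the hub. Therefore
$$d(v,\partial D)\le d(v,\partial D')+c_D(v)+B+1,$$
and the induction hypothesis for $D'$ completes the proof. □

**Proof of Theorem 3.** Consider first the largest cost with proper lines, and let $h^*$ be the optimum. We obtain $\mathcal L^*$ from a design that attains $h^*$, so that $d^*(s,t)\le3h^*$ for every demand. In each region we choose the plan that minimizes the largest charge of a terminal $v$ with $w_D(v)>0$. The recursion of Lemma 5 finds it, with maxima in place of sums.

By Lemma 6, all these charges are at most $3B+3\sigma kh^*$. By (3), every demand then costs at most
$$2k(3B+3\sigma kh^*)+O(M+k^2)=O(k^3h^*+M).$$
With $\epsilon=1/2$ this gives the claimed ratio.

For improper lines we construct a network $G'$. Each node $v$ becomes a clique consisting of $v$ and one node $v_e$ for each incident edge $e$. Each edge $e=uv$ becomes the edge $u_ev_e$. The demands are unchanged.

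A trail of $G$ becomes a simple path of $G'$ if we join consecutive edges $e,f$ at $v$ by the clique edge $v_ev_f$. Edge-disjoint trails become node-disjoint paths. We make every remaining edge of $G'$ a line. A demand that used $j$ trails now uses at most $2j+1\le3j$ lines.

Conversely, take a design of $G'$, contract the cliques, and discard the lines that lie inside a clique. This gives a partition of $E$ into trails, and no distance increases. We can therefore run the algorithm for proper lines on $G'$, for either objective, and lose only a factor of 3. We keep the value of $N$ from $G$, since the analysis uses $N$ only as an upper bound on the number of terminals.

For the lower bounds, Lemma 8 already allows arbitrary trails. In $G_h$ the optimal largest cost is 1, and a design with largest cost at most $h/2$ has total cost at most $hK/2$. The proof of Theorem 2 therefore applies to each of these problems. □
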